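\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sA}{\mathsf A}
\newcommand{\sG}{\mathsf G}
\newcommand{\sH}{\mathsf H}
\newcommand{\sW}{\mathsf W}
\newcommand{\sh}{\mathsf h}
\newcommand{\sg}{\mathsf g}
\newcommand{\sff}{\mathsf f}
\newcommand{\nhidd}{\mathbf n_{\mathrm{hidd}}}
\newcommand{\netsor}{\textnormal{\textsc{Netsor}}}
\newcommand{\netsork}{\textnormal{\textsc{Netsor-K}}}
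\newcommand{\matmul}{\textnormal{\textsc{MatMul}}}
\newcommand{\nonlin}{\textnormal{\textsc{NonLin}}}
\newcommand{\nonlinpl}{\textnormal{\textsc{NonLin}$^+$}}
\newcommand{\kernel}{\textnormal{\textsc{Kernel}}}
\newcommand{\scal}{\textnormal{\textsc{Scalar}}}

\title[Gaussian-process limits of tensor programs: a short proof]{A Short Proof of the Quantitative Gaussian-Process Limit of Tensor Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Agazzi, Mosig Garc\'\i a and Trevisan proved that a tensor program with Gaussian weights and Lipschitz nonlinearities approaches its infinite-width limit, in every Wasserstein distance, at the rate of the inverse square root of the hidden widths. We give a short, self-contained proof. Adapting a coupling of Reeves, we compute both executions with the same Gaussian matrix, and we propagate the error using the norm of that matrix on the span of the few vectors to which it is applied. The argument also removes the non-degeneracy assumption from the corresponding theorem for programs with attention layers.
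\end{abstract}

\maketitle

\section{Introduction}

A fully connected neural network transforms an input $h^{(0)}\in\R^{n_0}$ by the recursion
\[
h^{(\ell+1)}=\phi_\ell\bigl(W^{(\ell)}h^{(\ell)}\bigr),\qquad W^{(\ell)}\in\R^{n_{\ell+1}\times n_\ell}.
\]
If the weights are independent with law $\cN(0,1/n_\ell)$, the pre-activations become Gaussian as the intermediate widths grow \cite{neal,yang1}, with a Wasserstein error of order $\sum_\ell n_\ell^{-1/2}$, summed over those widths \cite{BT}. Agazzi, Mosig Garc\'\i a and Trevisan \cite{AMT} obtained the same rate for tensor programs, in which a matrix may be applied to vectors that already depend on it. The purpose of this paper is to give a simpler proof of their theorem.

\subsection{Tensor programs}
We use Yang's \netsor\ language \cite{yang1} in the form adopted in \cite{AMT}.

\subsubsection*{Inputs and operations}
A program manipulates vectors, called $\sH$-vars, and matrices, called $\sA$-vars. Their dimensions are declared by writing $\sh:\sH(n)$ and $\sW:\sA(n,m)$. It starts from finitely many deterministic input vectors and finitely many $\sA$-vars. Each of its $L$ lines creates an $\sH$-var from earlier ones, its \emph{parents}, in one of two ways.
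\begin{itemize}
\item \matmul: $\sg:=\sW\sh:\sH(n)$, where $\sW:\sA(n,m)$ and $\sh:\sH(m)$. Such a $\sg$ is called a $\sG$-var. An $\sA$-var may occur in any number of lines.
\item \nonlin: $\sh:=\phi(\sh_1,\dots,\sh_k):\sH(n)$, where $\sh_1,\dots,\sh_k:\sH(n)$ and $\phi:\R^k\to\R$ is applied coordinate by coordinate.
\end{itemize}

\subsubsection*{Hidden widths and structural constants}
The list of lines, the functions $\phi$, and the input vectors with their dimensions are fixed. These are the \emph{structural constants}. All other dimensions are free parameters. A dimension $m$ is a \emph{hidden width}, written $m\in\nhidd$, if some $\sG$-var of dimension $m$, or one of its descendants, is the parent of a \matmul\ line. We set
\[
\eps:=\sum_{m\in\nhidd}\frac1{\sqrt m},\qquad\text{so that }\eps\le L .
\]

\subsubsection*{Program execution}
A program has two executions. They treat inputs and \nonlin\ lines alike.
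\begin{itemize}
\item \emph{Finite-width.} The $\sA$-vars $\sW:\sA(n,m)$ are independent matrices $W$ with i.i.d.\ $\cN(0,1/m)$ entries, and \matmul\ is the usual product. The value of $\sh$ is denoted by $h$.
\item \emph{Infinite-width.} The value of $\sh$ is denoted by $\bar h$. The $\sG$-vars are centered and jointly Gaussian. For $\sg=\sW\sh$ and $\sg'=\sW'\sh'$ with $\sW:\sA(n,m)$, their covariance is given recursively by
\begin{equation}\label{eq:cov}
\E[\bar g\,\bar g'^\top]=
\begin{cases}(\bar h\cdot\bar h')\,\Id_n&\text{if }\sW'=\sW,\\ 0&\text{otherwise,}\end{cases}
\qquad\text{where}\quad \bar h\cdot\bar h':=\frac1m\E[\bar h^\top\bar h'].
\end{equation}
\end{itemize}

\subsection{Main result}
We write $\|\cdot\|$ for the Euclidean norm, and $\W_p(Y,Y')$ for the infimum of $(\E\|Y-Y'\|^p)^{1/p}$ over all couplings of the laws of $Y$ and $Y'$. The following is the main theorem of \cite{AMT}.

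\begin{theorem}[Quantitative CLT]\label{thm:main}
Let $\sh^{(\ell)}:\sH(n_\ell)$, $1\le\ell\le L$, be the variables created by a \netsor\ program with Lipschitz nonlinearities, and let $p\ge1$. For all values of the widths,
\[
\W_p\left(\Bigl(\frac{h^{(\ell)}}{\sqrt{n_\ell}}\Bigr)_{\ell\le L},\Bigl(\frac{\bar h^{(\ell)}}{\sqrt{n_\ell}}\Bigr)_{\ell\le L}\right)\le \mathsf c\sum_{m\in\nhidd}\frac1{\sqrt m},
\]
where $\mathsf c<\infty$ is determined by $p$ and the structural constants.
\end{theorem}

The law of large numbers (LLN) for kernels of \cite{AMT} follows.

\begin{corollary}[Kernel LLN]\label{cor:lln}
In the same setting, all $\sh,\sh':\sH(n)$ satisfy
\[
\Bigl\|\frac1n h^\top h'-\bar h\cdot\bar h'\Bigr\|_{L^p}\le\mathsf c\,\bigl(\eps+n^{-1/2}\bigr).
\]
The left-hand side is zero if $\sh,\sh'$ are obtained from the inputs by \nonlin\ lines alone.
\end{corollary}

\subsubsection*{Scope and comparison with the existing proof}
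As in \cite{AMT}, the ratios between widths are unrestricted and the limiting covariances may be singular. The proof in \cite[Sections 3--4]{AMT} computes the conditional mean and covariance of every $\sG$-var in each execution, by means of pseudoinverses and Greville's formula. It then passes to an equivalent non-degenerate program, so that these quantities are differentiable functions of Gram matrices. Finally, it compares them in an induction that proves the theorem and the kernel LLN together, with a second induction inside it for the means.

The proof below needs none of these steps. Its probabilistic ingredients are the independence of orthogonal components of a Gaussian vector and a moment bound for sums of independent variables. The only Gram matrix it estimates belongs to the infinite-width execution, whose coordinates are independent. Since the program is never modified, we also obtain the extension to attention layers without the non-degeneracy assumption made in \cite{AMT}; see Theorem~\ref{thm:k}.

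\subsubsection*{Structure of the proof}
We store all the weights in one Gaussian matrix $X$, so that a \matmul\ line reads $g=Xu$, up to discarding rows. Adaptively chosen orthonormal vectors are mapped by $X$ to independent standard Gaussians. This lets us realize the infinite-width execution as $\bar g=Xv$, where $v$ is a Gram--Schmidt correction, of size $\eps$, of the infinite-width parent $\bar u$. Then
\[
g-\bar g=X(u-v).
\]
All the vectors $u$ and $v$ lie in the span of at most $2L$ adaptively chosen directions. By the same Gaussian fact, $X$ has bounded normalized norm on this span, whatever the widths. So a \matmul\ line propagates the error just as a Lipschitz map does, apart from an additional term of size $\eps$.

\subsubsection*{Related works}
The closest argument is that of Reeves \cite[Section 3]{reeves}, on first-order iterations driven by a symmetric Gaussian matrix. He builds the Gaussian comparison process from the matrix of the iteration, by Gram--Schmidt along the comparison process itself, and bounds the error through its whitened Gram matrix. The coupling we use is his, specialized to matrices that are never transposed. His error bounds are stated for one square matrix and a positive definite covariance, so they do not directly give Theorem~\ref{thm:main}. What we add is the observation that the two executions together form a single short adaptive sequence, which deals with arbitrary ratios of widths. We also allow singular covariances, by discarding linear dependencies in the limit only.

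Lemma~\ref{lem:query} is a form of the Gaussian conditioning technique of Bolthausen \cite{bolthausen} and Bayati and Montanari \cite{BM}, which also underlies \cite{yang1,AMT}. Versions with orthonormal directions appear in the analysis of message passing \cite{LW,reeves} and in query complexity \cite{BHSW}. Lemma~\ref{lem:gs} is a crude form of the standard perturbation bound for the QR factorization. Embedding several matrices in a single one is also a known device \cite{GB}. We include proofs of everything we use.

For fully connected networks, singular kernels are already allowed in \cite{BT}, and faster rates for the output hold under non-degeneracy assumptions \cite{FHMNP,trevisan}. For programs with transposes and scalar variables, see \cite{yang3} for qualitative limits and \cite{wen} for a central limit theorem for the scalars of a class of smooth programs.

\subsubsection*{Structure of this work}
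Section~\ref{sec:ex} illustrates the method and states the extension. Section~\ref{sec:tech} contains three elementary lemmas, from which Section~\ref{sec:proof} derives the results. The whole proof of Theorem~\ref{thm:main} is in Section~\ref{sec:tech} and Subsection~\ref{sec:proof-main}.

\section{Examples and Extensions}\label{sec:ex}

Let $\pi_n$ be the projection onto the first $n$ coordinates. For a vector $y$ with at least $n$ coordinates we use the seminorm
\[
|y|_n:=n^{-1/2}\|\pi_ny\|.
\]

\subsection{Examples}

\subsubsection*{Shallow network}
Let $h=\phi(W^{(0)}x)\in\R^m$ and $g=W^{(1)}h$, and suppose for simplicity that $h\neq0$ almost surely. The first layer is exactly Gaussian, so we may take $\bar h=h$. Put $\sigma^2=\bar h\cdot\bar h$. Our coupling is then
\[
\bar g=W^{(1)}\Bigl(\frac{\sigma}{|h|_m}\,h\Bigr).
\]
The corrected parent has deterministic length, so $\bar g$ has exactly the law $\cN(0,\sigma^2\Id)$. The correction has size $\bigl||h|_m-\sigma\bigr|$, which is of order $m^{-1/2}$. When a matrix is used several times, the angles between its parents must be corrected as well as their lengths, and Gram--Schmidt does both.

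\subsubsection*{Deep network with scalar output}
In a deeper network, the last hidden layer carries an error $|h-\bar h|_m$ of order $m^{-1/2}$. A readout $W\in\R^{1\times m}$ has operator norm of order $\sqrt m$ from $|\cdot|_m$ to $|\cdot|_1$. Bounding $W(h-\bar h)$ with the operator norm would therefore lose the entire rate. This is why we restrict the matrix to a small subspace.

\subsection{Extensions}
The language \netsork\ of \cite[Section 2.2]{AMT} has scalar variables as well. Input scalars are fixed numbers, and there are three further kinds of line.
\begin{itemize}
\item \kernel: from $\sh,\sh':\sH(n)$, form the scalar with executions $s=\frac1nh^\top h'$ and $\bar s=\bar h\cdot\bar h'$.
\item \scal: apply a Lipschitz function to earlier scalars.
\item \nonlinpl: form $\phi(\sh_1,\dots,\sh_k;\mathsf s)$ coordinate by coordinate, where $\mathsf s$ is a tuple of earlier scalars and, for some constant $C$,
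\begin{equation}\label{eq:loclip}
|\phi(x;s)-\phi(y;t)|\le C(1+\|s\|+\|t\|)\|x-y\|+C(1+\|x\|+\|y\|)\|s-t\|.
\end{equation}
\end{itemize}
All scalars are deterministic in the infinite-width execution. In the definition of $\nhidd$, parents of \kernel\ lines now count along with parents of \matmul\ lines.

\begin{theorem}\label{thm:k}
Let a \netsork\ program with Lipschitz \nonlin\ functions create vectors $\sh^{(\ell)}:\sH(n_\ell)$ and scalars $\mathsf s^{(j)}$. For every $p\ge1$,
\[
\W_p\left(\Bigl(\bigl(h^{(\ell)}/\sqrt{n_\ell}\bigr)_\ell,(s^{(j)})_j\Bigr),\Bigl(\bigl(\bar h^{(\ell)}/\sqrt{n_\ell}\bigr)_\ell,(\bar s^{(j)})_j\Bigr)\right)\le\mathsf c\sum_{m\in\nhidd}\frac1{\sqrt m},
\]
where $\mathsf c<\infty$ is determined by $p$ and the structural constants.
\end{theorem}

In \cite{AMT} this is proved under the further hypothesis that the infinite-width $\sG$-vars are jointly non-degenerate. That hypothesis fails in a basic case.

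\begin{example}[Attention followed by a linear layer]
Consider attention outputs $y^i=\sum_ja^{ij}v^j$, where $(a^{ij})_j$ is the softmax of the scores $\frac1n(q^i)^\top k^j$, and queries and keys are produced by different $\sA$-vars. By \eqref{eq:cov} all limiting scores vanish, so $\bar y^1=\bar y^2$, although in general $y^1\ne y^2$. Applying a common matrix to $y^1$ and $y^2$ yields two $\sG$-vars that coincide in the limit. Theorem~\ref{thm:k} covers this program.
\end{example}

\section{Technical lemmas}\label{sec:tech}

\subsection{Gram--Schmidt and adapted sequences}
The \emph{Gram--Schmidt sequence} of $w_1,\dots,w_k\in\R^D$, where $k\le D$, is the orthonormal sequence $q_1,\dots,q_k$ defined by
\begin{equation}\label{eq:gs}
w_i=y_i+\|w_i-y_i\|\,q_i,\qquad y_i:=\sum_{j<i}(q_j^\top w_i)\,q_j .
\end{equation}
If $w_i=y_i$, we compute $q_i$ instead from the first standard basis vector outside the span of $q_1,\dots,q_{i-1}$, and \eqref{eq:gs} remains true. Thus $q_i$ is a measurable function of $w_1,\dots,w_i$, and it equals $w_i$ if these vectors are orthonormal.

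Let $X\in\R^{N\times D}$ have i.i.d.\ $\cN(0,1)$ entries. We call random vectors $w_1,\dots,w_k\in\R^D$ \emph{adapted} if each $w_i$ is a measurable function of $Xw_1,\dots,Xw_{i-1}$. In particular, $w_1$ is deterministic.

\begin{lemma}[Adapted sequences]\label{lem:query}
Let $w_1,\dots,w_k$ be adapted, $k\le D$, with Gram--Schmidt sequence $q_1,\dots,q_k$. Then the vectors $z_i:=Xq_i$ are i.i.d.\ $\cN(0,\Id_N)$. Moreover, for $n\le N$ and $\Gamma_n:=\sum_{i\le k}|z_i|_n$,
\begin{equation}\label{eq:restricted}
|Xw|_n\le\Gamma_n\|w\|\qquad\text{for all }w\in\operatorname{span}(w_1,\dots,w_k),
\end{equation}
and $\|\Gamma_n\|_{L^p}\le k\|\xi\|_{L^p}$ for $p\ge2$, where $\xi\sim\cN(0,1)$.
\end{lemma}

\begin{proof}
Let $\cF_i:=\sigma(z_1,\dots,z_i)$ and $P_i:=\Id_D-\sum_{j\le i}q_jq_j^\top$. Since $Xw_i=\sum_{j\le i}(q_j^\top w_i)z_j$, induction shows that $w_i$, $q_i$ and $P_i$ are $\cF_{i-1}$-measurable.

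We claim that, given $\cF_i$, the rows of $XP_i$ are i.i.d.\ $\cN(0,P_i)$. This holds for $i=0$. Assume it for $i-1$ and condition on $\cF_{i-1}$. Then $z_i=(XP_{i-1})q_i$ and $XP_i=(XP_{i-1})P_i$ are jointly Gaussian. The former has law $\cN(0,\Id_N)$, the latter has i.i.d.\ $\cN(0,P_i)$ rows, and they are independent because $P_iq_i=0$. This proves the claim for $i$, and shows that $z_i$ is standard Gaussian and independent of $\cF_{i-1}$.

For $w$ in the span we have $Xw=\sum_i(q_i^\top w)z_i$, which gives \eqref{eq:restricted}. Finally, $\E|z_i|_n^p\le\E|\xi|^p$ by Jensen's inequality.
\end{proof}

\begin{lemma}[Almost orthonormal vectors]\label{lem:gs}
Let $w_1,\dots,w_k\in\R^D$, $k\le D$, satisfy $|w_i^\top w_j-\delta_{ij}|\le\eta$ for all $i,j$. Then their Gram--Schmidt sequence satisfies $\|w_i-q_i\|\le7^i\eta$.
\end{lemma}

\begin{proof}
Note that $\bigl|\|w_i\|-1\bigr|\le\eta$. If $\eta\ge1$, then $\|w_i-q_i\|\le2+\eta\le3\eta$. Otherwise $\|w_i\|\le2$, and we use induction on $i$. For $j<i$ we have $|q_j^\top w_i|\le\eta+2\|q_j-w_j\|\le3\cdot7^j\eta$. By \eqref{eq:gs},
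\[
\|w_i-q_i\|\le\|y_i\|+\bigl|\|w_i-y_i\|-1\bigr|\le2\|y_i\|+\eta\le\Bigl(1+6\sum_{j=1}^{i-1}7^j\Bigr)\eta\le7^i\eta.\qedhere
\]
\end{proof}

\subsection{Moment bounds for the infinite-width execution}
For a random variable $Y$ and a number $a\ge0$, we write $Y=\cO(a)$ if for \emph{every} $p\ge1$ we have $\|Y\|_{L^p}\le\mathsf c_pa$, with $\mathsf c_p$ determined by $p$ and the structural constants. By the Cauchy--Schwarz inequality, $\cO(a)\,\cO(b)=\cO(ab)$, whether or not the factors are independent.

\begin{lemma}[Infinite-width LLN]\label{lem:lln}
Let $\sh,\sh':\sH(m)$ be variables of a \netsor\ program with Lipschitz nonlinearities. The number $\bar h\cdot\bar h'$ depends only on the structural constants, $|\bar h|_m=\cO(1)$, and
\[
\frac1m\bar h^\top\bar h'-\bar h\cdot\bar h'=\cO(m^{-1/2}).
\]
This difference is zero if there is no $\sG$-var of dimension $m$ among $\sh,\sh'$ and their ancestors.
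\end{lemma}

\begin{proof}
Unfolding the \nonlin\ lines expresses $(\bar h_a,\bar h'_a)$ as a fixed Lipschitz function of the $a$-th coordinates of the inputs and $\sG$-vars of dimension $m$ among $\sh,\sh'$ and their ancestors. If there is no such $\sG$-var, the pair is deterministic, which proves the last assertion.

By \eqref{eq:cov}, the $a$-th coordinates of these $\sG$-vars form centered Gaussian vectors that are i.i.d.\ in $a$. Their covariances are zero or products $\bar f\cdot\bar f'$ of earlier variables, so by induction on the lines they depend only on the structural constants. The same is then true of $\bar h\cdot\bar h'$: either $m$ is an input dimension, hence fixed, or no input occurs in the expression above and $\bar h\cdot\bar h'=\E[\bar h_1\bar h'_1]$.

It follows that the pairs $(\bar h_a,\bar h'_a)$ are independent and $\cO(1)$ uniformly in $a$, whence $|\bar h|_m=\cO(1)$. Put $\xi_a:=\bar h_a\bar h'_a-\E[\bar h_a\bar h'_a]$ and expand $\E(\sum_a\xi_a)^p$ for even $p$. A term vanishes unless each of its indices occurs at least twice. This leaves at most $C_pm^{p/2}$ uniformly bounded terms, so $\sum_a\xi_a=\cO(\sqrt m)$.
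\end{proof}

\section{Proof of main results}\label{sec:proof}

We shall construct a coupling of the two executions under which
\begin{equation}\label{eq:goal}
|h-\bar h|_n=\cO(\eps)\qquad\text{for every variable }\sh:\sH(n).
\end{equation}
We first record what \eqref{eq:goal} implies for kernels. This is not used in the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Corollary~\ref{cor:lln}}
Suppose that \eqref{eq:goal} holds for $\sh$ and $\sh'$. By Lemma~\ref{lem:lln} and $\eps\le L$, both $|\bar h|_n$ and $|h'|_n$ are $\cO(1)$. Hence
\begin{equation}\label{eq:kernel}
\frac1n\bigl|h^\top h'-\bar h^\top\bar h'\bigr|\le|h-\bar h|_n|h'|_n+|\bar h|_n|h'-\bar h'|_n=\cO(\eps),
\end{equation}
and Lemma~\ref{lem:lln} gives the stated bound. Variables obtained from the inputs by \nonlin\ lines alone are deterministic and agree in the two executions, which gives the last assertion.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}
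Let $J\subseteq\{1,\dots,L\}$ be the set of \matmul\ lines. Write line $j\in J$ as $\sh^{(j)}=\sW^{(j)}\sff^{(j)}$, where the $\sA$-vars $\sW^{(j)}:\sA(n_j,m_j)$ need not be distinct.

\medskip
\noindent\emph{Step 1: one matrix for all the weights.}
Let $X\in\R^{N\times D}$ have i.i.d.\ $\cN(0,1)$ entries, with $N=\max_\ell n_\ell$. Take $D\ge2L$ large enough to give each $\sA$-var $\sW:\sA(n,m)$ in use its own block of $m$ columns, and let $\iota_{\sW}:\R^m\to\R^D$ be the inclusion of that block. We realize the finite-width execution with the weights $W:=m^{-1/2}\pi_nX\iota_{\sW}$. For $j\in J$ put
\[
u_j:=m_j^{-1/2}\iota_{\sW^{(j)}}f^{(j)},\qquad \bar u_j:=m_j^{-1/2}\iota_{\sW^{(j)}}\bar f^{(j)},\qquad K_{jj'}:=\E[\bar u_j^\top\bar u_{j'}].
\]
Different blocks are orthogonal, so the two rules for \matmul\ become
\begin{equation}\label{eq:rules}
h^{(j)}=\pi_{n_j}Xu_j,\qquad \E\bigl[\bar h^{(j)}\bar h^{(j')\top}\bigr]=K_{jj'}\,\pi_{n_j}\pi_{n_{j'}}^\top .
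\end{equation}
By Lemma~\ref{lem:lln}, the matrix $K$ depends only on the structural constants, and
\begin{equation}\label{eq:gram}
\bar u_j^\top\bar u_{j'}-K_{jj'}=\cO(\eps).
\end{equation}
Indeed, the difference is zero unless $\sW^{(j)}=\sW^{(j')}$ and $m_j\in\nhidd$, in which case it is $\cO(m_j^{-1/2})$.

\medskip
\noindent\emph{Step 2: the limit as a function of independent Gaussians.}
Orthonormalize $(\bar u_j)_{j\in J}$, in order, for the inner product $\E[u^\top u']$, skipping each vector that lies in the span of its predecessors. Let $I\subseteq J$ be the set of indices not skipped. Below, $i,i'$ range over $I$ and $j,j'$ over $J$. We obtain random vectors $e_i$ with $\E[e_i^\top e_{i'}]=\delta_{ii'}$ and
\begin{equation}\label{eq:basis}
e_i:=\sum_{j\le i}b_{ij}\bar u_j,\qquad \bar u_j=\sum_{i\le j}c_{ji}e_i\quad\text{almost surely.}
\end{equation}
The numbers $b_{ij},c_{ji}$ are determined by $K$, hence by the structural constants. So \eqref{eq:gram} gives
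\begin{equation}\label{eq:almost}
e_i^\top e_{i'}-\delta_{ii'}=\cO(\eps).
\end{equation}
Both \eqref{eq:basis} and \eqref{eq:almost} are properties of the law of the infinite-width execution, so they hold in any realization of it.

Given vectors $z_i\in\R^N$, $i\in I$, run the program with each \matmul\ line replaced by
\begin{equation}\label{eq:realize}
\bar h^{(j)}:=\pi_{n_j}\sum_{i\le j}c_{ji}z_i .
\end{equation}
If the $z_i$ are i.i.d.\ $\cN(0,\Id_N)$, this realizes the infinite-width execution. Indeed, the vectors \eqref{eq:realize} are then centered and jointly Gaussian, and they have the covariances \eqref{eq:rules} because $K_{jj'}=\sum_{i\le\min(j,j')}c_{ji}c_{j'i}$. In this realization $e_i$ involves only parents of lines $j\le i$, so it is a measurable function of $(z_{i'})_{i'<i}$.

\medskip
\noindent\emph{Step 3: the coupling.}
We now produce the $z_i$ from $X$. For $i\in I$ in increasing order, compute $e_i$ from $(z_{i'})_{i'<i}$, let $q_i$ be the last term of the Gram--Schmidt sequence of $(e_{i'})_{i'\le i}$ in $\R^D$, and set
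\[
z_i:=Xq_i .
\]
Consider the list
\begin{equation}\label{eq:list}
(q_i)_{i\in I}\quad\text{followed by}\quad(u_j)_{j\in J}.
\end{equation}
It has at most $2L$ terms. It is adapted, since $q_i$ is a function of $(Xq_{i'})_{i'<i}$ and, by \eqref{eq:rules}, $u_j$ is a function of $(Xu_{j'})_{j'<j}$. Its Gram--Schmidt sequence begins with the $q_i$. Lemma~\ref{lem:query} therefore has two consequences. First, the $z_i$ are i.i.d.\ $\cN(0,\Id_N)$, so \eqref{eq:realize} defines an infinite-width execution. Second, \eqref{eq:restricted} holds on the span of \eqref{eq:list}, with $\Gamma_n=\cO(1)$.

\medskip
\noindent\emph{Step 4: the error.}
Let $v_j:=\sum_{i\le j}c_{ji}q_i$, so that $\bar h^{(j)}=\pi_{n_j}Xv_j$. By \eqref{eq:basis}, \eqref{eq:almost} and Lemma~\ref{lem:gs}, applied with $\eta=\max_{i,i'}|e_i^\top e_{i'}-\delta_{ii'}|$,
\[
\|\bar u_j-v_j\|\le\sum_{i\le j}|c_{ji}|\,\|e_i-q_i\|=\cO(\eps).
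\]
We prove \eqref{eq:goal} by induction on the lines. Inputs have no error. At a \matmul\ line $j$, the vector $u_j-v_j$ lies in the span of \eqref{eq:list}, and $\|u_j-\bar u_j\|=|f^{(j)}-\bar f^{(j)}|_{m_j}$. Hence
\[
|h^{(j)}-\bar h^{(j)}|_{n_j}=|X(u_j-v_j)|_{n_j}\le\Gamma_{n_j}\Bigl(|f^{(j)}-\bar f^{(j)}|_{m_j}+\|\bar u_j-v_j\|\Bigr)=\cO(\eps).
\]
At a \nonlin\ line $\sh=\phi(\sh_1,\dots,\sh_k):\sH(n)$,
\[
|h-\bar h|_n\le\operatorname{Lip}(\phi)\sum_{r\le k}|h_r-\bar h_r|_n=\cO(\eps).
\]
This proves \eqref{eq:goal}. The distance in Theorem~\ref{thm:main} is at most the $L^p$ norm of $\sum_\ell|h^{(\ell)}-\bar h^{(\ell)}|_{n_\ell}$, so the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:k}}
Lemma~\ref{lem:lln} holds for \netsork\ programs. To see this, add to the induction in its proof the statement that each scalar $\bar s$ depends only on the structural constants. A \kernel\ line returns a product $\bar h\cdot\bar h'$ of earlier variables, and a \scal\ line returns a fixed function of earlier scalars, so both preserve this statement. A \nonlinpl\ line then acts in the infinite-width execution as a \nonlin\ line with the fixed function $\phi(\,\cdot\,;\bar s)$, which is Lipschitz by \eqref{eq:loclip}.

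In either execution, every variable is still a measurable function of the $\sG$-vars created up to its line. Steps 1--3 therefore apply unchanged, with the barred scalars held at their deterministic values. In Step 4 we add to the induction hypothesis that $s-\bar s=\cO(\eps)$ for all scalars created so far. In particular, all earlier $|h|_n$ and $s$ are $\cO(1)$. There are three new cases.

At a \kernel\ line of dimension $n$, combine \eqref{eq:kernel} with Lemma~\ref{lem:lln}. The difference in that lemma is $\cO(\eps)$ if $n\in\nhidd$ and zero otherwise, so $s-\bar s=\cO(\eps)$. At a \scal\ line, the same bound follows from the Lipschitz property. At a \nonlinpl\ line, \eqref{eq:loclip} and the triangle inequality for $|\cdot|_n$ give
\[
|h-\bar h|_n\le C(1+\|s\|+\|\bar s\|)\sum_{r\le k}|h_r-\bar h_r|_n+C\Bigl(1+\sum_{r\le k}\bigl(|h_r|_n+|\bar h_r|_n\bigr)\Bigr)\|s-\bar s\|=\cO(\eps).
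\]
Summing the errors of all vectors and scalars completes the proof.\qed

\end{document}
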